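# An Elementary Convergence Proof for Best ϕ-Entropy Estimates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let ϕ be strictly convex and superlinear, and let its entropy functional on a finite measure space be minimized over a set $A$ and over sets $A_n$. Suppose that each $A_n$ contains or is contained in $A$, the larger set being convex. A theorem of Teboulle and Vajda states that if the minima are attained, and those over $A_n$ tend to a finite minimum over $A$, then the minimizers converge in $L_1$ norm. This theorem is proved here by integrating one inequality between real numbers. The proof uses no weak topology, uniform integrability, convergence in measure, or limit theorem for integrals.**

***Index Terms*—Entropy functionals, maximum entropy methods, norm convergence, strict convexity.**

## I. INTRODUCTION

Let $\phi:(0,\infty)\to\mathbb R$ be a strictly convex function with

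$$\lim_{u\to\infty}\frac{\phi(u)}{u}=\infty. \tag{1}$$

Extend it by $\phi(0)=\lim_{u\downarrow0}\phi(u)$, which may be $+\infty$, and by $\phi(u)=+\infty$ for $u<0$. Then $\phi$ is bounded below and is continuous as a map of $[0,\infty)$ into $(-\infty,\infty]$. Given a finite measure space $(S,\mu)$, the ϕ-entropy of $x\in L_1(S,\mu)$ is

$$I_\phi(x)=\int_S\phi(x(s))\,d\mu(s). \tag{2}$$

For subsets $A,A_1,A_2,\dots$ of $L_1(S,\mu)$ we compare the problems

$$(P_\phi)\qquad\text{minimize } I_\phi(x)\ \text{ over } x\in A,$$

$$(P_n)\qquad\text{minimize } I_\phi(x)\ \text{ over } x\in A_n.$$

Their solutions $x_\phi$ and $x_n$ are called best ϕ-entropy estimates. In applications, $A_n$ often consists of the densities with $n$ prescribed moments, and one wants to know whether $\|x_n-x_\phi\|_1\to0$.

Borwein and Lewis [2] proved such convergence for $\phi(u)=u\ln u$ and decreasing closed convex constraints. Teboulle and Vajda [12, Theorem 3] treated every $\phi$ as above, with the sets $A_n$ nested around $A$ and the optimal values convergent. Their proof first shows that the integrated midpoint gap of $\phi$ between $x_n$ and $x_\phi$ tends to zero. A monotonicity property of the gap and a truncation then give convergence in measure. Finally, uniform integrability of the level sets of $I_\phi$ and Vitali's theorem give convergence in norm.

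A second approach obtains weak convergence and upgrades it by strict convexity. See Visintin [13], Borwein and Lewis [4], Borwein and Yao [5], Brezis [6], and Balder's proof of Visintin's theorem through Komlós' theorem [1]. For much more general integrands, Csiszár and Matúš [8] obtain local convergence in measure of minimizing sequences from Bregman distances.

In this note we keep the first step of [12], the comparison with the midpoint, and replace all the later steps by one scalar inequality, Lemma 1. The device behind that lemma is classical. Pairs $(u,v)$ are separated according to whether $|u-v|$ is relatively small, as in proofs of the uniform convexity of $L_p$ (McShane [11]; see also Hanche-Olsen [9]). The resulting bound, a small term plus a large multiple of a gap, has the form familiar from Korovkin's theorem [10]. Our observation is that if smallness is measured against $\phi(u)+\phi(v)$, then (1) makes the remaining pairs a *compact* set. Large values, small differences, and a possible singularity at zero are thereby handled together. We know of no earlier proof of the theorem along these lines.

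The inequality is proved in Section II. In Section III it yields existence of estimates for closed convex constraints. The convergence theorem is proved in Section IV, from Lemma 1 alone.

## II. AN INEQUALITY FOR ϕ-ENTROPY

Adding a constant to $\phi$ adds a finite constant to $I_\phi$ and leaves all minimizers unchanged. We therefore assume from now on that $\phi>0$. On the interval $D=\{u:\phi(u)<\infty\}$ define the midpoint gap

$$\Delta(u,v)=\frac{\phi(u)+\phi(v)}2-\phi\Big(\frac{u+v}2\Big),\qquad u,v\in D.$$

This function is continuous and nonnegative. It is positive for $u\ne v$, since otherwise $\phi$ would be affine between $u$ and $v$.

*Lemma 1:* For every $\varepsilon>0$ there is a finite $K\ge0$, depending only on $\phi$ and $\varepsilon$, such that

$$|u-v|\le\varepsilon\,[\phi(u)+\phi(v)]+K\Delta(u,v),\qquad u,v\in D. \tag{3}$$

Consequently, all $x,y\in L_1(S,\mu)$ of finite ϕ-entropy satisfy

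$$\|x-y\|_1\le\varepsilon\,[I_\phi(x)+I_\phi(y)]+K\left[\frac{I_\phi(x)+I_\phi(y)}2-I_\phi\Big(\frac{x+y}2\Big)\right]. \tag{4}$$

*Proof:* Only the pairs in

$$F=\{(u,v)\in[0,\infty)^2:\ \varepsilon\,[\phi(u)+\phi(v)]\le|u-v|\}$$

need the last term of (3). The set $F$ is closed by the continuity of $\phi$. It is bounded by (1), because on $F$ the number $w=\max\{u,v\}$ satisfies $\varepsilon\phi(w)\le w$. Its defining inequality forces $u,v\in D$ and, since $\phi>0$, also $u\neq v$. Thus $|u-v|/\Delta(u,v)$ is continuous on the compact set $F$, and any upper bound $K\ge0$ for it gives (3).

Functions of finite ϕ-entropy take values in $D$ almost everywhere. Integrating (3) at $u=x(s)$, $v=y(s)$ gives (4). □

*Example 1:* For the Boltzmann–Shannon entropy, normalized as $\phi(u)=u\ln u+1$, one can take $K=4/\varepsilon$. Indeed, for $u\ne v$ put $m=(u+v)/2$ and $h=|u-v|/2$. Taylor's formula gives

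$$\Delta(u,v)=\frac12\int_0^h(h-t)\Big(\frac1{m+t}+\frac1{m-t}\Big)dt\ \ge\ \frac{h^2}{2m}=\frac{(u-v)^2}{4(u+v)}.$$

Since $\phi(u)\ge u$, on $F$ we have $|u-v|\ge\varepsilon(u+v)$, and hence $|u-v|/\Delta(u,v)\le4/\varepsilon$.

## III. EXISTENCE OF BEST ϕ-ENTROPY ESTIMATES

This section is not needed for the convergence proof. It shows that, for decreasing closed convex constraints, the hypotheses of that proof can also be checked without weak compactness. The result is known (cf. [2], [3], [12]). The argument is the usual one for projections in Hilbert space, which Csiszár [7] adapted to $I$-divergence, with (4) in place of the parallelogram law.

*Theorem 1:* Let $A_1\supset A_2\supset\cdots$ be closed and convex, and let $A=\bigcap_nA_n$ contain a function of finite ϕ-entropy. Then $(P_\phi)$ and $(P_n)$ have unique solutions, and $I_\phi(x_n)\to I_\phi(x_\phi)<\infty$.

*Proof:* The numbers $\alpha_n=\inf_{A_n}I_\phi$ increase to a limit $\alpha\le\inf_AI_\phi<\infty$. Choose $y_n\in A_n$ with $I_\phi(y_n)\le\alpha_n+1/n$. For $m\ge n$ the midpoint of $y_m$ and $y_n$ lies in $A_n$, so (4) gives

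$$\|y_m-y_n\|_1\le2\varepsilon(\alpha+1)+K(\alpha-\alpha_n+1/n).$$

As $\varepsilon$ is arbitrary, $(y_n)$ is a Cauchy sequence. Its limit $y$ lies in every $A_n$, hence in $A$. Fatou's lemma, applied along an almost everywhere convergent subsequence, gives $I_\phi(y)\le\alpha$. So $y$ solves $(P_\phi)$ with value $\alpha$.

The same argument for the constant sequence $A_n,A_n,\dots$ solves $(P_n)$. For two solutions of one problem, the last bracket in (4) is zero, and letting $\varepsilon\downarrow0$ shows that they coincide. □

## IV. CONVERGENCE UNDER APPROXIMATE CONSTRAINTS

The sets $A$ and $A_n$ need no longer be closed or form a monotone sequence. We work under the assumption of [12].

*Assumption 1:* The problems $(P_\phi)$ and $(P_n)$ have solutions $x_\phi$ and $x_n$, with

$$I_\phi(x_n)\to I_\phi(x_\phi)<\infty. \tag{5}$$

*Theorem 2 (Teboulle and Vajda):* Let Assumption 1 hold. Suppose that for each $n$ either $A_n\supset A$ or $A_n\subset A$, and that the larger of these two sets is convex. Then $\|x_n-x_\phi\|_1\to0$.

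*Proof:* The larger set contains the midpoint of $x_n$ and $x_\phi$, and one of these two functions minimizes $I_\phi$ over it. Hence

$$I_\phi\Big(\frac{x_n+x_\phi}2\Big)\ge\min\{I_\phi(x_n),I_\phi(x_\phi)\}. \tag{6}$$

Fix $\varepsilon>0$. For all large $n$ the value $I_\phi(x_n)$ is finite, and (4) and (6) give

$$\|x_n-x_\phi\|_1\le\varepsilon\,[I_\phi(x_n)+I_\phi(x_\phi)]+\frac K2\,|I_\phi(x_n)-I_\phi(x_\phi)|. \tag{7}$$

By (5), $\limsup_n\|x_n-x_\phi\|_1\le2\varepsilon I_\phi(x_\phi)$. Let $\varepsilon\downarrow0$. □

The bound (7) also gives a modulus of convergence that depends on the constraints only through the optimal values. For the entropy of Example 1, minimizing over $\varepsilon$ yields

$$\|x_n-x_\phi\|_1^2\le8\,[I_\phi(x_n)+I_\phi(x_\phi)]\;|I_\phi(x_n)-I_\phi(x_\phi)|.$$

Convexity of the larger set is not written in the statement of [12, Theorem 3]. It is used in the proof there, at inequality (10) and at the corresponding step of Lemma 3, to obtain precisely (6). Without it the statement is false.

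*Example 2:* Let $S$ be a single point of mass one, so that $L_1(S,\mu)=\mathbb R$, and let $\phi(u)=(u-2)^2+1$ for $u\ge0$. Take $A=\{1\}$ and $A_n=\{1,\,3-1/n\}\supset A$. The unique solutions are $x_\phi=1$ and $x_n=3-1/n$. Then (5) holds, but $x_n\to3$.

The proof in fact identifies the weakest possible substitute for nesting and convexity. For arbitrary sets satisfying Assumption 1, $\|x_n-x_\phi\|_1\to0$ holds if and only if

$$\liminf_{n\to\infty}I_\phi\Big(\frac{x_n+x_\phi}2\Big)\ge I_\phi(x_\phi). \tag{8}$$

Indeed, (5) and (8) make the last bracket in (4) tend to zero for $x=x_n$, $y=x_\phi$, and the conclusion follows as before. Conversely, if $x_n\to x_\phi$ in norm, then the midpoints converge to $x_\phi$ as well, and Fatou's lemma along subsequences gives (8).
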